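# Asymptotically Unbiased Synthetic Control by Determinantal Moment Matching: An Exact Condition and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control methods (SCMs) evaluate a policy by comparing a treated unit with a weighted average of untreated units. Kato and Ohda choose the weights by matching moments, and obtain asymptotic unbiasedness when the treated unit's outcome distribution is a mixture of those of the untreated units. Their analysis gives no rate, requires bounded outcomes, and uses only time-averaged marginal distributions. We show that these marginals can be insufficient when distributions change over time, and we determine what can be added. If units are independent given unrestricted latent shocks, every alternating function of same-period outcomes yields a moment condition in which the untreated units are their own valid instruments. We propose an SCM that exploits all of these conditions in polynomial time, and prove three results. First, it satisfies a finite-sample bias bound without stationarity, boundedness, or uniqueness of the weights. Second, under an overlap condition, it is uniformly asymptotically unbiased whenever any estimator is. Third, for independent periods, its bias rate $\sqrt{\log J/T_0}$, with $J$ untreated units and $T_0$ pre-treatment periods, is minimax optimal among SCMs with simplex weights.

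## 1 Introduction

Synthetic control methods (SCMs; Abadie and Gardeazabal, 2003; Abadie et al., 2010) are a standard way to evaluate a policy adopted by a single unit. The analyst fits weights on untreated units, or donors, to data from before the intervention. The weighted donors then stand in for the outcome that the treated unit would have had without the policy.

The main difficulty is that donor outcomes are noisy. With a fixed donor pool, least squares generally converges to the wrong weights, and the estimated effect remains biased however long the pre-treatment period is (Ferman and Pinto, 2021). Kato and Ohda (2023) call this *implicit endogeneity*. They assume that the treated unit's outcome distribution is a mixture of the donors' distributions, and propose the Moment Matching SCM (MMSCM). Their main theorem states that it is asymptotically unbiased.

That theorem does not say how large the bias is in a finite sample. Nor does it cover general changes of the distributions over time, which are the reason for using donors in the first place. The MMSCM averages each unit over time before comparing units, and this can erase the information that identifies the weights.

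We recover that information by comparing units within a period. Ordinary cross moments would bring the endogeneity back. Cross moments that change sign when two arguments are exchanged, such as determinants, do not. We call the resulting method the Determinantal SCM (DetSCM). It has an order $r\in\{0,\dots,J\}$, and assumes that any $r+1$ units are independent given latent shocks. Order zero imposes no independence and is the model of Kato and Ohda.

This study makes the following contributions:

- A finite-sample bias bound at every order, for unbounded and nonstationary outcomes and possibly non-unique weights (Theorem 5.6).
- A necessary and sufficient condition, under overlap, for the existence of a uniformly asymptotically unbiased estimator of any form. The DetSCM succeeds whenever the condition holds (Theorems 5.9 and 5.10).
- The minimax bias of SCMs with simplex weights for independent periods, up to absolute constants (Theorem 5.11).
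- A proof that each order up to $J-1$ adds identifying power. With $n\ge3$ outcome values, marginal matching can distinguish all weightings of at most $n$ donors, while order one generically does so for any number (Proposition 6.1).

Section 2 sets up the problem, and Section 3 reviews the MMSCM. Section 4 explains what time averaging loses. Section 5 presents the method and the main theorems, and Section 6 discusses their scope. The longer proofs are in the appendices.

**Related work.** In linear factor models, Ferman (2021) removes the bias by letting the donor pool grow. For a fixed pool, Shi et al. (2021) and Fry (2024) use proxies or instruments, typically units left out of the synthetic control. Powell (2021) uses donors as instruments, but needs donors to have synthetic controls of their own. We require none of these. Those papers do not assume a mixture model, so their models and ours are not nested.

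Shi et al. (2022) motivate mixture models by viewing units as populations of individuals. Gunsilius (2023) matches quantile functions, and Liu (2026) matches mixtures in the Wasserstein distance. Both work with a sample for each unit and period, whereas we have one observation. At order zero, our estimator is the kernel mean matching estimator of mixture proportions, for which Iyer et al. (2014) give error bounds with independent samples. Table 1 compares the main approaches.

Seeking moment conditions that hold for every value of a latent variable is the idea of functional differencing (Bonhomme, 2012). Such conditions need not exhaust the identifying content of a model (Dobronyi et al., 2021), so our converse requires its own construction. Determinants of Gaussian kernels have been used in quantum chemistry (Klus et al., 2021). To our knowledge, the alternating moment conditions for mixture weights and the matching converse are new.

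**Table 1: Comparison of SCMs.**

| Study | Model | Additional requirement | Guarantee |
|---|---|---|---|
| Ours, $r=0$ | Mixture | Informative marginals | Optimal rate; exact condition |
| Ours, $r\ge1$ | Mixture | Conditional independence; informative alternating moments | Optimal rate; exact condition |
| Kato and Ohda (2023) | Mixture | Bounded outcomes; stable marginals | Asymptotically unbiased |
| Ferman (2021) | Linear factor | $J\to\infty$; diluted weights | Asymptotically unbiased |
| Fry (2024) | Linear factor | Excluded instruments | Asymptotically unbiased |

## 2 Problem Setting

Unit $0$ is treated, and the donors are $\mathcal J^U=\{1,\dots,J\}$ with $J\ge2$. Let $\mathcal J=\{0\}\cup\mathcal J^U$. The pre-treatment periods are $\mathcal T_0=\{1,\dots,T_0\}$, and $\mathcal T_1$ is the set of later periods. We write $\Delta^J$ for the probability simplex in $\mathbb R^J$, and $\mathcal V=\{v\in\mathbb R^J:\sum_jv_j=0\}$.

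### 2.1 Potential Outcomes

Let $Y^I_{j,t}$ and $Y^N_{j,t}$ be the real-valued outcomes with and without the intervention. Let $F_{j,t}$ be the law of $Y^N_{j,t}$.

### 2.2 Observations

We observe $Y_{0,t}=Y^I_{0,t}$ for $t\in\mathcal T_1$, and $Y_{j,t}=Y^N_{j,t}$ in all other cases. For a set $A$ of units, $Y_{A,t}$ lists their outcomes in increasing order of index. The *donor law* is the probability measure on $\mathbb R^J$ given by
$$D=\frac1{T_0}\sum_{t\in\mathcal T_0}\operatorname{Law}(Y_{1,t},\dots,Y_{J,t}).$$

### 2.3 Treatment Effect

For $t\in\mathcal T_1$, the target is $\tau_{0,t}=\mathbb E[Y^I_{0,t}]-\mathbb E[Y^N_{0,t}]$. We assume that these means exist and that the donors have finite variances in period $t$. Define
$$m_t=(\mathbb E Y_{j,t})_{j\in\mathcal J^U},\qquad \epsilon_{j,t}=Y_{j,t}-\mathbb EY_{j,t},\qquad \epsilon_t=(\epsilon_{j,t})_{j\in\mathcal J^U},\qquad \sigma_t^2=\mathbb E\|\epsilon_t\|_2^2 .$$

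An *SC estimator* has the form $\tilde\tau=Y_{0,t}-\sum_j\tilde w_jY_{j,t}$, where $\tilde w\in\Delta^J$ is computed from the pre-treatment data.

## 3 Recap of the MMSCM

Kato and Ohda (2023) assume that some $w^*\in\Delta^J$ satisfies
$$F_{0,t}=\sum_{j\in\mathcal J^U}w_j^*F_{j,t}\qquad\text{for all }t. \tag{1}$$
Under (1), every SC estimator obeys
$$\tilde\tau-\tau_{0,t}=\epsilon_{0,t}-\tilde w^\top\epsilon_t-(\tilde w-w^*)^\top m_t . \tag{2}$$

The MMSCM minimizes over $\Delta^J$ a positively weighted sum of the quantities
$$\Big|\frac1{T_0}\sum_{t\in\mathcal T_0}\Big(Y_{0,t}^\gamma-\sum_jw_jY_{j,t}^\gamma\Big)\Big|,\qquad \gamma=1,\dots,G.$$
Their convergence theorem assumes outcomes in $[0,1]$ and stationary errors with summable strong mixing coefficients. It states that, as $T_0\to\infty$ and then $G\to\infty$, the weights converge to a solution $w^*$ of (1), and the estimation error converges to the mean-zero variable $\epsilon_{0,t}-w^{*\top}\epsilon_t$. The proof treats the population moments as constant in $t$.

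## 4 Identification and Time Averaging

### 4.1 Asymptotic Bias of Marginal Matching

Stationary errors do not make the population moments constant, and the difference matters. Let $J=3$ and $a_n=\{1+(n\bmod 3)\}/4$. For $i\in\{1,2,3\}$, consider
$$Y^N_{j,t}=a_{j+t}+\epsilon_{j,t}\quad(j=1,2,3),\qquad Y^I_{0,t}=Y^N_{0,t}=a_{i+t}+\epsilon_{0,t}, \tag{3}$$
with independent errors that are uniform on $[-1/8,1/8]$. Outcomes lie in $[0,1]$, and the unique solution of (1) puts all weight on donor $i$.

**Proposition 4.1.** *Let $T_0$ be a multiple of three. Suppose that $\tilde w$ depends only on the four units' pre-treatment empirical distributions, as the MMSCM does for every $G$. Then the SC estimator has absolute bias at least $1/4$ in design (3) for some $i$.*

*Proof.* Each unit contributes $T_0/3$ independent draws around each of the three levels, and the units are independent. Hence the law of $\tilde w$ does not depend on $i$. By (2), the bias is $a_{i+t}-\mathbb E[\tilde w]^\top m_t$. Its largest and smallest values over $i$ differ by $1/2$. ∎

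### 4.2 Implicit Endogeneity

It is natural to use co-movement instead, with donor $a$ as an instrument. Suppose that units are independent given a latent shock $\lambda$, that (1) holds given $\lambda$, and that variances are finite. Then
$$\mathbb E\Big[Y_a\Big(Y_0-\sum_jw^*_jY_j\Big)\Big]=-w_a^*\,\mathbb E[\operatorname{Var}(Y_a\mid\lambda)].$$
The failure comes from the term $j=a$. A valid equation would contain two independent draws from donor $a$, and only one is observed.

## 5 SCM by Determinantal Moment Matching

### 5.1 Identification and Estimation Strategy

**Definition 5.1.** For $r\in\{0,\dots,J\}$ and $w\in\Delta^J$, let $\mathcal P_r(w)$ be the set of laws of $(Y_0,\dots,Y_J)$ that admit a latent variable $\lambda$ with the following properties:

1. The conditional marginal laws satisfy $F_{0,\lambda}=\sum_jw_jF_{j,\lambda}$.
2. Given $\lambda$, any $r+1$ of the outcomes are independent.

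The dimension of $\lambda$, its law, and its effect on the donors are unrestricted. For $r=0$, the second property is vacuous and the model is exactly (1). For $r=J$, it is mutual independence given the common shocks.

A function is *alternating* if it changes sign whenever two of its arguments are exchanged. Every function of one variable is alternating. For such functions, the missing second draw is not needed.

**Lemma 5.2.** *Suppose that $(Y_0,\dots,Y_J)$ has a law in $\mathcal P_r(w)$. For every $A\subseteq\mathcal J^U$ with $|A|\le r$ and every bounded measurable alternating $k:\mathbb R^{|A|+1}\to\mathbb R$,*
$$\mathbb E\,k(Y_0,Y_A)=\sum_{j\in\mathcal J^U}w_j\,\mathbb E\,k(Y_j,Y_A). \tag{4}$$

*Proof.* Let $F_{A,\lambda}=\bigotimes_{a\in A}F_{a,\lambda}$. By Definition 5.1,
$$\mathbb E[k(Y_0,Y_A)\mid\lambda]=\sum_jw_j\int k\,d(F_{j,\lambda}\otimes F_{A,\lambda}).$$
If $j\notin A$, the $j$th integral is $\mathbb E[k(Y_j,Y_A)\mid\lambda]$. If $j\in A$, the integral is zero because two arguments are exchangeable. In that case $k(Y_j,Y_A)$ is also zero, because two arguments coincide. Averaging over $\lambda$ gives (4). ∎

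**Identification.** The MMSCM uses the case $A=\emptyset$. The changes in weights that no equation (4) detects form the linear space
$$\mathcal N_r(D)=\Big\{v\in\mathcal V:\ \sum_jv_j\,\mathbb E_D\,k(Y_j,Y_A)=0\ \text{ for all $A$ and $k$ as in Lemma 5.2}\Big\}.$$
This space depends only on the donors.

In design (3), with $T_0$ a multiple of three, $\mathcal N_0(D)=\mathcal V$. Taking $k(x,x')=\operatorname{sign}(x-x')$ and $A=\{a\}$ gives $v_{a+1}=v_{a-1}$, with indices modulo three. Hence $\mathcal N_1(D)=\{0\}$, and order one identifies the weights.

**Estimation.** We collect enough of the equations (4) to determine $\mathcal N_r(D)$ into one Hilbert-space equation, and minimize the norm of its sample version.

### 5.2 Core Assumptions

Fix an order $r$.

**Assumption 5.3.** There is $w^*\in\Delta^J$ such that the law of $(Y^N_{j,t})_{j\in\mathcal J}$ belongs to $\mathcal P_r(w^*)$ for every $t$.

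**Assumption 5.4.** For every set $B\subseteq\mathcal J$ of at most $r+1$ units, the strong mixing coefficients of $(Y_{B,t})_{t\in\mathcal T_0}$ satisfy $\sum_{n\ge1}\alpha_B(n)\le M$.

Here $\alpha_B(n)$ is the supremum of $|\Pr(U\cap U')-\Pr(U)\Pr(U')|$ over times $s$, events $U$ determined by the process up to $s$, and events $U'$ determined by it from $s+n$ on. No stationarity is assumed. If the latent shocks are not mixing, the assumptions and results can be read conditionally on their path.

### 5.3 Estimation of SC Weights

We replace the powers $y^\gamma$ by the damped powers $\phi_\gamma(y)=e^{-y^2/2}y^\gamma/\sqrt{\gamma!}$ for $\gamma\ge0$. They satisfy
$$\sum_{\gamma\ge0}\phi_\gamma(x)\phi_\gamma(y)=K(x,y):=e^{-(x-y)^2/2}.$$
For $x=(x_0,\dots,x_s)$, define the sequence of determinants
$$\Psi(x)=\Big(\det[\phi_{\gamma_k}(x_l)]_{k,l=0}^s\Big)_{0\le\gamma_0<\dots<\gamma_s}.$$
Each coordinate is alternating. The Cauchy–Binet formula and Hadamard's inequality give, in $\ell^2$,
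$$\langle\Psi(x),\Psi(x')\rangle=\det[K(x_k,x'_l)]_{k,l=0}^s,\qquad\|\Psi(x)\|\le1. \tag{5}$$

For $j\in\mathcal J$, set
$$Z_{j,t}=\big(J^{-|A|/2}\,\Psi(Y_{j,t},Y_{A,t})\big)_{A\subseteq\mathcal J^U,\ |A|\le r},\qquad \hat z_j=\frac1{T_0}\sum_{t\in\mathcal T_0}Z_{j,t}.$$
The scaling ensures that $\|Z_{j,t}\|^2\le\sum_AJ^{-|A|}\le(1+1/J)^J\le e$. For $\rho\ge0$, the DetSCM weights are any measurable choice of
$$\hat w\in\operatorname*{arg\,min}_{w\in\Delta^J}\ \Big\|\hat z_0-\sum_jw_j\hat z_j\Big\|^2+\rho\|w\|_2^2. \tag{6}$$

**Computation.** Problem (6) is a convex quadratic program whose coefficients are averages of the inner products $\langle Z_{i,t},Z_{j,u}\rangle$. With $a,b$ ranging over donors, consider the polynomial in $x$ given by
$$\det\begin{pmatrix}K(Y_{i,t},Y_{j,u})&[K(Y_{i,t},Y_{b,u})]_b\\ x\,[K(Y_{a,t},Y_{j,u})]_a& I_J+x\,[K(Y_{a,t},Y_{b,u})]_{a,b}\end{pmatrix}.$$
By multilinearity in the last $J$ rows and (5), it equals
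$$\sum_{A\subseteq\mathcal J^U}x^{|A|}\langle\Psi(Y_{i,t},Y_{A,t}),\Psi(Y_{j,u},Y_{A,u})\rangle.$$
We find its coefficients by interpolation, keep the degrees up to $r$, and set $x=1/J$. This gives $\langle Z_{i,t},Z_{j,u}\rangle$. Forming the program therefore takes a number of arithmetic operations polynomial in $J$ and $T_0$, even when $r=J$.

### 5.4 Treatment Effect Estimation

The DetSCM estimator is $\hat\tau_{0,t}=Y_{0,t}-\sum_j\hat w_jY_{j,t}$. It involves no choice of the number of moments.

### 5.5 Convergence Analysis

Let $z_j=\mathbb E\hat z_j$, and define the seminorm $\|v\|_D=\|\sum_{j\in\mathcal J^U}v_jz_j\|$. It depends only on $D$ and $r$, and is nondecreasing in $r$. Restricting attention to the determinants $\Psi$ loses no identifying power.

**Lemma 5.5.** $\mathcal N_r(D)=\{v\in\mathcal V:\|v\|_D=0\}$.

Two constants describe the design:
$$L_t=\inf\{L\ge0:|m_t^\top v|\le L\|v\|_D\text{ for all }v\in\mathcal V\},\qquad \kappa=\min_{v\in\mathcal V,\ \|v\|_2=1}\|v\|_D .$$
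By Lemma 5.5, $L_t<\infty$ exactly when $m_t\perp\mathcal N_r(D)$, and $\kappa>0$ exactly when $\mathcal N_r(D)=\{0\}$.

**Theorem 5.6.** *Suppose that Assumptions 5.3 and 5.4 hold, and let*
$$\xi=\sqrt{e(J+1)(1+16M)/T_0}.$$
*If the pre-treatment periods are independent, one may instead take $\xi=7\sqrt{\log J/T_0}$. Then*
$$\big(\mathbb E\|\hat w-w^*\|_D^2\big)^{1/2}\le4\xi+\sqrt\rho. \tag{7}$$
*Moreover, the following hold for each $t\in\mathcal T_1$ with $L_t<\infty$.*

*(i) If the donor outcomes in period $t$ are independent of the pre-treatment data, then*
$$|\mathbb E\hat\tau_{0,t}-\tau_{0,t}|\le L_t(4\xi+\sqrt\rho).$$

*(ii) If $\rho>0$, there is a nonrandom $w_\rho\in\Delta^J$ with $\mathbb E\|\hat w-w_\rho\|_2^2\le\eta^2:=8\xi/\sqrt\rho+16\xi^2/\rho$, and*
$$\mathbb E\big|\hat\tau_{0,t}-\tau_{0,t}-(\epsilon_{0,t}-w_\rho^\top\epsilon_t)\big|\le L_t(4\xi+\sqrt\rho)+\sigma_t\eta .$$

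*(iii) If $\rho=0$ and $\kappa>0$, then $\mathbb E\|\hat w-w^*\|_2^2\le16\xi^2/\kappa^2$, and*
$$\mathbb E\big|\hat\tau_{0,t}-\tau_{0,t}-(\epsilon_{0,t}-w^{*\top}\epsilon_t)\big|\le4\xi\,(L_t+\sigma_t/\kappa).$$

The subtracted errors have mean zero, so (ii) and (iii) also bound the bias. They allow any dependence between period $t$ and the past. In particular, if $J$, $M$, $L_t$ and $\sigma_t$ stay bounded, then $\rho=T_0^{-1/2}$ gives asymptotic unbiasedness, whether or not the weights are identified.

The conclusion of Kato and Ohda is obtained at order zero. It now needs neither bounded outcomes nor an iterated limit, and the limiting weights are specified even when (1) has many solutions.

**Corollary 5.7.** *Let $r=0$ and $\rho=T_0^{-1/2}$, and let Assumptions 5.3 and 5.4 hold with fixed $J$ and $M$. Suppose that each unit's pre-treatment marginal law depends on neither the period nor $T_0$. Let $\Phi\subseteq\Delta^J$ be the set of pre-treatment solutions of (1), and let $w^\circ$ be its element of least Euclidean norm. If the elements of $\Phi$ also solve (1) in period $t$, and $m_t$ and $\sigma_t$ stay bounded, then as $T_0\to\infty$,*
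$$\hat w\to w^\circ\ \text{ in }L^2,\qquad \hat\tau_{0,t}-\tau_{0,t}-(\epsilon_{0,t}-w^{\circ\top}\epsilon_t)\to0\ \text{ in }L^1.$$

These three results are proved in Appendix A.

### 5.6 Optimality

We next ask whether some other use of the data could detect directions in $\mathcal N_r(D)$. Under the following condition, no method can do so throughout the model.

**Assumption 5.8 (Overlap).** There are a probability measure $\mu$ on $\mathbb R$ and $c\in(0,1]$ such that $D$ has a density $d$ with respect to the product measure $\mu^J$, with $c\le d\le1/c$.

This holds for every law with full support on $S^J$, where $S$ is finite. It also holds when donor outcomes are bounded factor terms plus independent, identically distributed Laplace, logistic or Student errors.

**Theorem 5.9.** *Let $D$ satisfy Assumption 5.8, and let $w\in\Delta^J$ have positive entries. There are $a>0$ and a law $P$ on $\mathbb R^{J+1}$ with donor marginal $D$ such that, for all $v\in\mathcal V$ with $\|v\|_2\le a$,*
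$$P\in\mathcal P_r(w+v)\iff v\in\mathcal N_r(D).$$
*If $r=J$, such a $P$ can be found arbitrarily close in total variation to any given member of $\mathcal P_J(w)$ with donor marginal $D$.*

Thus, near $w$, the set of weights compatible with $P$ is exactly $w+\mathcal N_r(D)$. This leads to an exact condition for asymptotic unbiasedness.

Fix $J$, $r$, $M$, a donor law $D$, and a law $D^+$ on $\mathbb R^J$ with mean $m$ and finite variances. Let $\mathcal C_{T_0}$ be the class of processes that satisfy Assumptions 5.3 and 5.4, have donor law $D$, and have donor outcomes distributed as $D^+$ in the target period $t$. Define
$$B_{T_0}=\inf_{\tilde\tau}\ \sup_{\mathcal C_{T_0}}\ |\mathbb E\tilde\tau-\tau_{0,t}|.$$
The infimum is over all integrable functions of all the observed data. They need not be SC estimators, and they may use knowledge of $D$ and $D^+$.

**Theorem 5.10.** *Let $D$ satisfy Assumption 5.8. Then*
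$$\lim_{T_0\to\infty}B_{T_0}=0\iff m\perp\mathcal N_r(D).$$
*If the condition holds, the bias of the DetSCM with $\rho=T_0^{-1/2}$ tends to zero uniformly over $\mathcal C_{T_0}$. If it fails, then $\inf_{T_0}B_{T_0}>0$.*

Both theorems are proved in Appendix B. Finally, the rate in Theorem 5.6(i) for independent periods cannot be improved.

**Theorem 5.11.** *Fix $J\ge2$, $T_0\ge1$, $r$ and $L>0$. Consider all processes with independent periods that satisfy Assumption 5.3 and $L_t\le L$. With the infimum taken over SC estimators and the supremum over these processes,*
$$\frac L{25}\min\Big\{1,\sqrt{\frac{\log J}{T_0}}\Big\}\le\inf_{\tilde\tau}\sup|\mathbb E\tilde\tau-\tau_{0,t}|\le28L\min\Big\{1,\sqrt{\frac{\log J}{T_0}}\Big\}.$$
*The DetSCM with $\rho=0$ satisfies the upper bound.*

The proof is in Appendix C.

## 6 Discussion

### 6.1 Gain from Higher Orders

The next result shows that no order up to $J-1$ is redundant, and that the gain over marginal matching is not confined to special designs.

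**Proposition 6.1.**

*(i) For each $1\le r\le J-1$, there is a law $D$ on $[0,1]^J$ satisfying Assumption 5.8 with $\mathcal N_{r-1}(D)=\mathcal V$ and $\mathcal N_r(D)=\{0\}$.*

*(ii) Let $S\subset\mathbb R$ have $n\ge3$ elements. If $J>n$, then $\mathcal N_0(D)\ne\{0\}$ for every law $D$ on $S^J$. For every $J$, however, $\mathcal N_1(D)=\{0\}$ for Lebesgue-almost every law $D$ on $S^J$.*

The proof is in Appendix D.

### 6.2 Matching Ranks

The proof of Theorem 5.6 uses only that $\Psi$ is alternating and has norm at most one. For $r=1$, the theorem therefore also holds with
$$Z_{j,t}=\big(J^{-1/2}\operatorname{sign}(Y_{j,t}-Y_{a,t})\big)_{a\in\mathcal J^U},$$
provided that $\|\cdot\|_D$, $L_t$ and $\kappa$ are defined from these features. This version may detect fewer directions. In return, its weights are unchanged by any period-specific strictly increasing transformation of the outcomes, including an arbitrary common trend.

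### 6.3 Role of the Assumptions

Orders $r\ge1$ require conditional independence, which Kato and Ohda do not assume. Some additional assumption is unavoidable: by Theorem 5.10 with $r=0$, under overlap the marginals determine what can be achieved uniformly without one.

Overlap is used only for the converse, and it cannot simply be dropped there. Let $J=2$ and $r\ge1$, and let $D$ be uniform on $\{(0,1),(1,0)\}$. Exchangeability gives $\mathcal N_r(D)=\mathcal V$. Yet conditional independence and $Y_1+Y_2=1$ force both donors to be constant given $\lambda$. Hence $w_1^*=\Pr(Y_0=Y_1)$ is identified.

Theorem 5.10 is a statement about the whole class $\mathcal C_{T_0}$. Further knowledge, such as a known zero weight or a known seasonal pattern, can identify more.

## 7 Conclusion

We studied asymptotically unbiased SCMs under the mixture model with one observation per unit and period. Alternating moments allow the donors to instrument themselves, and so recover information that marginal matching discards. The DetSCM exploits these moments through one quadratic program. Its bias has the optimal order among SC estimators for independent periods, and under overlap it vanishes uniformly whenever this is possible for any estimator. The study is theoretical, and we leave an empirical evaluation to future work.

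## Appendix A. Proof of Theorem 5.6

**Existing results.** We use two standard inequalities.

- *Grothendieck's inequality*, with the constant of Krivine (1979) rounded up to two. For a finite real matrix $(a_{kl})$ and vectors $u_k,u'_l$ in the unit ball of a real Hilbert space,
$$\Big|\sum a_{kl}\langle u_k,u_l'\rangle\Big|\le2\max_{s_k,s'_l\in\{-1,1\}}\Big|\sum a_{kl}s_ks'_l\Big|.$$
- *McDiarmid's inequality* (McDiarmid, 1989). If a function $g$ of $n$ independent variables changes by at most $b$ when one variable is changed, then $\Pr(g-\mathbb Eg\ge x)\le\exp\{-2x^2/(nb^2)\}$ for $x\ge0$.

The first implies a covariance bound of the type used by Dehling and Philipp (1982). Let $X$ and $X'$ take values in the unit ball of a separable Hilbert space, and let $\alpha$ be the strong mixing coefficient between them. Then
$$|\mathbb E\langle X,X'\rangle-\langle\mathbb EX,\mathbb EX'\rangle|\le8\alpha. \tag{8}$$
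By approximation, it suffices to consider $X=\sum_k u_k1_{U_k}$ and $X'=\sum_l u_l'1_{U'_l}$ for finite partitions. The left side is then $|\sum a_{kl}\langle u_k,u'_l\rangle|$, with $a_{kl}=\Pr(U_k\cap U_l')-\Pr(U_k)\Pr(U_l')$. Grouping indices by sign gives $|\sum a_{kl}s_ks'_l|\le4\alpha$, and (8) follows.

**Proof of Lemma 5.5.** The coordinates of $\Psi$ are bounded and alternating, so $v\in\mathcal N_r(D)$ implies $\|v\|_D=0$.

Conversely, suppose that $v\in\mathcal V$ and $\|v\|_D=0$, and fix $A$ with $|A|=s\le r$. Define finite signed measures on $\mathbb R^{s+1}$ by
$$\nu=\sum_jv_j\operatorname{Law}_D(Y_j,Y_A),\qquad\nu^{\rm alt}=\sum_\pi\operatorname{sgn}(\pi)\,\pi\nu,$$
where $\pi$ runs over coordinate permutations. We have $\int\Psi\,d\nu=0$. By (5), for every $u\in\mathbb R^{s+1}$,
$$\int\prod_lK(u_l,x_l)\,d\nu^{\rm alt}(x)=\int\det[K(u_k,x_l)]\,d\nu(x)=\Big\langle\Psi(u),\int\Psi\,d\nu\Big\rangle=0 .$$
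Thus the convolution of $\nu^{\rm alt}$ with a Gaussian vanishes. Taking Fourier transforms gives $\nu^{\rm alt}=0$. For bounded alternating $k$, we conclude that $(s+1)!\int k\,d\nu=\int k\,d\nu^{\rm alt}=0$. ∎

**Additional notation.** Let $\zeta=\max_{j\in\mathcal J}\|\hat z_j-z_j\|$. Let $\hat f(w)$ be the square root of the objective in (6). Let $f(w)$ be the same expression with each $\hat z_j$ replaced by $z_j$, and let $w_\rho$ minimize $f$ over $\Delta^J$.

**Proof of Theorem 5.6.**

*Step 1: $\mathbb E\zeta^2\le\xi^2$.* The block $\Psi(Y_{j,t},Y_{A,t})$ has norm at most one and involves at most $r+1$ units. By (8) and Assumption 5.4, its time average has mean squared deviation at most $(1+16M)/T_0$. Summing with weights $J^{-|A|}$ gives
$$\mathbb E\|\hat z_j-z_j\|^2\le e(1+16M)/T_0 .$$
Summing over $j\in\mathcal J$ proves the claim for the first choice of $\xi$.

For independent periods, the same bound with $M=0$ gives $\mathbb E\|\hat z_j-z_j\|\le\sqrt{e/T_0}$. Changing one period changes $\|\hat z_j-z_j\|$ by at most $2\sqrt e/T_0$. Put $X=(\zeta-\sqrt{e/T_0})_+$. McDiarmid's inequality and a union bound give
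$$\mathbb EX^2\le\int_0^\infty\min\big\{1,(J+1)\exp(-T_0u/(2e))\big\}\,du=\frac{2e}{T_0}\{1+\log(J+1)\}.$$
For $J\ge2$, we have $1\le1.45\log J$ and $\log(J+1)\le1.59\log J$. Hence
$$(\mathbb E\zeta^2)^{1/2}\le\sqrt{e/T_0}\,\big(1+\sqrt{2+2\log(J+1)}\big)\le7\sqrt{\log J/T_0}.$$

*Step 2: the weights.* Applying Lemma 5.2 to each coordinate and period gives $z_0=\sum_jw_j^*z_j$. Therefore
$$f(w)^2=\|w-w^*\|_D^2+\rho\|w\|_2^2,\qquad f(w_\rho)\le f(w^*)\le\sqrt\rho .$$
By the triangle inequality, $|\hat f-f|\le2\zeta$ on $\Delta^J$. Since $\hat w$ minimizes $\hat f$,
$$\|\hat w-w^*\|_D\le f(\hat w)\le f(w_\rho)+4\zeta\le\sqrt\rho+4\zeta. \tag{9}$$
With Step 1, this proves (7).

The first-order condition for the convex quadratic $f^2$ at $w_\rho$, together with (9), gives
$$\rho\|\hat w-w_\rho\|_2^2\le f(\hat w)^2-f(w_\rho)^2\le8\zeta\sqrt\rho+16\zeta^2 .$$
Taking expectations proves the weight bound in (ii). The weight bound in (iii) follows from (7) and the definition of $\kappa$.

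*Step 3: the treatment effect.* Since $\hat w-w^*\in\mathcal V$, (7) implies
$$\mathbb E|(\hat w-w^*)^\top m_t|\le L_t(4\xi+\sqrt\rho).$$
In case (i), $\mathbb E[\hat w^\top\epsilon_t]=0$, so (2) gives the claim. In general, for any nonrandom $\bar w$, (2) can be written as
$$\hat\tau_{0,t}-\tau_{0,t}-(\epsilon_{0,t}-\bar w^\top\epsilon_t)=-(\hat w-w^*)^\top m_t-(\hat w-\bar w)^\top\epsilon_t .$$
By the Cauchy–Schwarz inequality, the last term has expected absolute value at most $\sigma_t(\mathbb E\|\hat w-\bar w\|_2^2)^{1/2}$. Taking $\bar w=w_\rho$ proves (ii), and taking $\bar w=w^*$ proves (iii). ∎

**Proof of Corollary 5.7.** The seminorm does not depend on $T_0$, and Lemma 5.5 gives $\Phi=\{w\in\Delta^J:\|w-w^*\|_D=0\}$. From $f(w_\rho)\le f(w^\circ)$, we obtain $\|w_\rho\|_2\le\|w^\circ\|_2$ and $\|w_\rho-w^*\|_D\le\sqrt\rho$. Every limit point of $w_\rho$ as $\rho\to0$ thus lies in the compact convex set $\Phi$ and has minimal norm there. Hence $w_\rho\to w^\circ$.

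Since $\eta\to0$, Step 2 gives $\hat w\to w^\circ$ in $L^2$. By (2) with $w^*=w^\circ$, the remainder in the corollary equals $-(\hat w-w^\circ)^\top(m_t+\epsilon_t)$. It tends to zero in $L^1$ by the Cauchy–Schwarz inequality. ∎

## Appendix B. Proofs of Theorems 5.9 and 5.10

We first construct a large family of laws in the mixture model. We then show that, within this family, a change of weights along $\mathcal N_r(D)$ can be offset exactly.

**Additional notation.** Points of $\mathbb R^{J+1}$ are written $(y_0,y)$ with $y\in\mathbb R^J$. The map $S_j$ exchanges coordinates $0$ and $j$, and also acts on functions and measures. For a measure $G$ on $\mathbb R^{J+1}$, $\bar G$ is its donor marginal. For a measure $\Lambda$ on $\mathbb R^J$, $C_j\Lambda$ is its image under $y\mapsto(y_j,y)$, under which the treated unit copies donor $j$. A point mass is denoted by $\delta$.

**Lemma B.1.** *Let $w\in\Delta^J$ have positive entries. Let $\Lambda$ be a nonzero finite positive measure on $\mathbb R^J$. Let $G_1,\dots,G_J$ be finite positive measures on $\mathbb R^{J+1}$ with $S_jG_j=G_j$ and $\sum_j2\bar G_j/w_j\le\Lambda$. Then*
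$$\Gamma(w,\Lambda,G):=\sum_j\big\{G_j+C_j(w_j\Lambda-\bar G_j)\big\}$$
*has donor marginal $\Lambda$, and equals $\Lambda(\mathbb R^J)$ times a member of $\mathcal P_J(w)$.*

*Proof.* Any donor marginals $F_1,\dots,F_J$ determine a product law $(\sum_iw_iF_i)\otimes F_1\otimes\dots\otimes F_J$. Mixtures of such laws belong to $\mathcal P_J(w)$. We use two kinds.

For $y\in\mathbb R^J$, let $Q_y$ be the product law with $F_i=\delta_{y_i}$ for all $i$. Then $Q_y=\sum_iw_iC_i\delta_y$.

For $x=(y_0,y)$, let $Q_{j,x}$ be the product law with $F_j=(\delta_{y_0}+\delta_{y_j})/2$ and $F_i=\delta_{y_i}$ for $i\ne j$. Let $y'$ be $y$ with $y_j$ replaced by $y_0$. Expanding the product gives
$$Q_{j,x}=\frac12(Q_y+Q_{y'})+\frac{w_j}4\big(\delta_x+\delta_{S_jx}-C_j\delta_y-C_j\delta_{y'}\big).$$
Under the $S_j$-invariant measure $G_j$, both $y$ and $y'$ have distribution $\bar G_j$. Hence
$$\frac2{w_j}\int Q_{j,x}\,dG_j(x)=\frac2{w_j}\int Q_y\,d\bar G_j(y)+G_j-C_j\bar G_j .$$
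Sum over $j$, and add the integral of $Q_y$ against the positive measure $\Lambda-\sum_j2\bar G_j/w_j$. The left side is a nonnegative mixture of the product laws. The right side is $\Gamma(w,\Lambda,G)$. Its donor marginal is $\sum_jw_j\Lambda=\Lambda$. ∎

**Lemma B.2.** *Under Assumption 5.8, there is a constant $C$ with the following property. For every $v\in\mathcal N_r(D)$, there are measurable functions $h_1,\dots,h_J,q$ on $\mathbb R^{J+1}$, bounded in absolute value by $C\|v\|_2$, such that:*

1. *$S_jh_j=h_j$ and $\int h_j(y_0,y)\,d\mu(y_0)=v_jd(y)$.*
2. *$\sum_jh_j=q$ almost everywhere with respect to $\mu^{J+1}$.*
3. *The signed measure $q\,\mu^{J+1}$ has zero donor marginal and zero marginal on every set of $r+1$ coordinates. If $r=J$, then $q=0$.*

*Proof.* Let $\Pi_i$ integrate coordinate $i$ against $\mu$. We use the decomposition of Hoeffding (1948):
$$d=\sum_{B\subseteq\mathcal J^U}d_B,\qquad d_B=\prod_{i\in B}(1-\Pi_i)\prod_{i\in\mathcal J^U\setminus B}\Pi_i\;d .$$
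The function $d_B$ is bounded, depends only on $y_B$, and integrates to zero in each coordinate in $B$. For $A\subseteq\mathcal J^U$, put
$$q_A=\sum_{j\in\mathcal J^U\setminus A}v_j\,S_jd_{A\cup\{j\}} .$$
This function depends only on $(y_0,y_A)$ and integrates to zero in each of those coordinates. Let $\operatorname{Alt}$ be the average of $\operatorname{sgn}(\pi)\pi$ over the permutations $\pi$ of the coordinates $\{0\}\cup A$. It is the orthogonal projection onto alternating functions in $L^2(\mu^{|A|+1})$.

*Step 1: $\operatorname{Alt}q_A=0$ almost everywhere if $|A|\le r$.* Let $p_A(y_0,y_A)$ be the density of $\sum_{j\in\mathcal J^U\setminus A}v_j\operatorname{Law}_D(Y_j,Y_A)$ with respect to $\mu^{|A|+1}$. It is bounded. Since $v\in\mathcal N_r(D)$, and the terms with $j\in A$ in that definition vanish, $p_A$ is orthogonal to every bounded alternating function. Thus $\operatorname{Alt}p_A=0$ almost everywhere. Finally,
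$$q_A=\prod_{i\in\{0\}\cup A}(1-\Pi_i)\,p_A,$$
and this product of operators commutes with the permutations of $\{0\}\cup A$.

*Step 2: splitting $q_A$ into symmetric pieces.* The transpositions $S_j$ with $j\in A$ generate the permutations of $\{0\}\cup A$. For each $\pi$, fix a factorization $\pi=S_{j_n}\cdots S_{j_1}$ of operators. Set $g_0=q_A$ and $g_l=-S_{j_l}g_{l-1}$. Then
$$q_A-\operatorname{sgn}(\pi)\,\pi q_A=\sum_{l=1}^n(g_{l-1}-g_l)=\sum_{l=1}^n(1+S_{j_l})g_{l-1}.$$
The $l$th term is $S_{j_l}$-invariant. Averaging over $\pi$ and collecting terms gives
$$q_A-\operatorname{Alt}q_A=\sum_{j\in A}u_{j,A},\qquad S_ju_{j,A}=u_{j,A}.$$
Each $u_{j,A}$ is a fixed linear combination of permuted copies of $q_A$, so $\Pi_0u_{j,A}=0$.

*Step 3: construction.* Define
$$h_j=v_j\Big(d+\sum_{A\not\ni j}S_jd_{A\cup\{j\}}\Big)-\sum_{A\ni j,\ |A|\le r}u_{j,A},\qquad q=\sum_{|A|>r}q_A .$$
The expression in parentheses equals $\sum_{A\not\ni j}\{d_A+(1+S_j)d_{A\cup\{j\}}\}$. It is $S_j$-invariant, and its integral over $y_0$ is $d$. With Step 2, this proves property 1.

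Since $\sum_jv_j=0$, Steps 1 and 2 give, almost everywhere,
$$\sum_jh_j=\sum_Aq_A-\sum_{|A|\le r}q_A=q .$$
This is property 2.

If $|A|>r$, then $q_A$ integrates to zero in each of at least $r+2$ coordinates, including coordinate $0$. Each marginal in property 3 integrates out one of them. If $r=J$, the sum defining $q$ is empty. This proves property 3.

All the functions have the form $\sum_jv_jb_j$, with bounded functions $b_j$ that do not depend on $v$. This gives the constant $C$. ∎

**Proof of Theorem 5.9.** If $P\in\mathcal P_r(w)\cap\mathcal P_r(w+v)$, subtracting the two versions of (4) shows that $v\in\mathcal N_r(D)$. It therefore suffices to construct one law $P$, with donor marginal $D$, that belongs to $\mathcal P_r(w+v)$ for all sufficiently small $v\in\mathcal N_r(D)$.

Let $\underline w=\min_jw_j$, and set
$$\beta=\frac{c\,\underline w}{16J},\qquad\Lambda=D-\frac c2\mu^J\ \ge\ \frac c2\mu^J,\qquad G_j=\Big(\beta+h_j-\frac c2v_j\Big)\mu^{J+1}.$$
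For small $\|v\|_2$, the density of $G_j$ lies in $[0,2\beta]$, we have $w_j+v_j\ge\underline w/2$, and $|q|\le c/2$. Then
$$\sum_j\frac{2\bar G_j}{w_j+v_j}\le\frac{8J\beta}{\underline w}\mu^J=\frac c2\mu^J\le\Lambda,$$
so Lemma B.1 applies to $(w+v,\Lambda,G)$.

By property 3, $(1-2q/c)\mu^{J+1}$ is a probability law under which any $r+1$ coordinates are independent with law $\mu$. It belongs to $\mathcal P_r(w')$ for every $w'\in\Delta^J$. Since $\mathcal P_r(w+v)$ is convex and contains $\mathcal P_J(w+v)$,
$$P:=\Gamma(w+v,\Lambda,G)+\Big(\frac c2-q\Big)\mu^{J+1}\in\mathcal P_r(w+v).$$
The donor marginal of $P$ is $\Lambda+(c/2)\mu^J=D$.

Properties 1 and 2 give $\bar G_j=\beta\mu^J+v_j\Lambda$ and $\sum_jG_j=(J\beta+q)\mu^{J+1}$. Substituting,
$$P=\Big(J\beta+\frac c2\Big)\mu^{J+1}+\sum_jC_j\big(w_j\Lambda-\beta\mu^J\big).$$
This does not depend on $v$, which proves the first claim.

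For the second claim, let $r=J$, so that $q=0$. Let $P^0\in\mathcal P_J(w)$ have donor marginal $D$. Using its latent variable, define
$$R_j=\mathbb E\big[F_{j,\lambda}\otimes F_{1,\lambda}\otimes\dots\otimes F_{J,\lambda}\big].$$
Then $S_jR_j=R_j$, $\bar R_j=D$ and $P^0=\sum_jw_jR_j$. Also, $\sum_jw_j'R_j\in\mathcal P_J(w')$ for every $w'\in\Delta^J$.

Fix $\theta\in(0,1)$. For $v\in\mathcal N_J(D)$, now set
$$w'=w+\theta v,\qquad G_j=(\beta+h_j)\mu^{J+1}+\{\beta-(1-\theta)v_j\}R_j .$$
For small $v$, both coefficients lie in $[0,2\beta]$, and $w'_j\ge\underline w/2$. Since $\mu^J\le D/c$, we obtain $\bar G_j\le4\beta D/c$, and hence $\sum_j2\bar G_j/w_j'\le D$. By Lemma B.1,
$$P:=(1-\theta)\sum_jw'_jR_j+\theta\,\Gamma(w',D,G)$$
belongs to $\mathcal P_J(w')$ and has donor marginal $D$. Using $\bar G_j=\beta(\mu^J+D)+\theta v_jD$ and $\sum_jh_j=0$, we find
$$P=(1-\theta)P^0+\theta\sum_j\Big\{\beta\mu^{J+1}+\beta R_j+C_j\big(w_jD-\beta\mu^J-\beta D\big)\Big\}.$$
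This law does not depend on $v$, and is within $\theta$ of $P^0$ in total variation. ∎

**Proof of Theorem 5.10.** Suppose that $m\perp\mathcal N_r(D)$. Then $L_t$ and $\sigma_t$ are finite and depend only on $r$, $D$ and $D^+$. With $\rho=T_0^{-1/2}$, the bound in Theorem 5.6(ii) tends to zero uniformly over $\mathcal C_{T_0}$.

Otherwise, apply Theorem 5.9 with $w=(1/J,\dots,1/J)$. Choose $v\in\mathcal N_r(D)$ with $\|v\|_2\le a$ and $m^\top v\ne0$. Define two processes, with weights $w+v$ and $w-v$, as follows. All periods are independent. Each pre-treatment period has law $P$. In each later period, the untreated outcomes have law $\sum_j(w_j\pm v_j)C_jD^+$, and $Y^I_{0,t}=0$. The former law belongs to $\mathcal P_J(w\pm v)$ by Lemma B.1 with $G=0$.

Both processes belong to $\mathcal C_{T_0}$, and their observed data have the same law. Their treatment effects are $-(w\pm v)^\top m$. Every estimator has the same expectation under both, so $B_{T_0}\ge|m^\top v|>0$ for all $T_0$. ∎

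## Appendix C. Proof of Theorem 5.11

*Upper bound.* Theorem 5.6(i) gives the bound $28L\sqrt{\log J/T_0}$. Also $\|\hat w-w^*\|_D\le2\sqrt e$, so by (2) the absolute bias never exceeds $2\sqrt e\,L\le28L$.

*Lower bound.* Let
$$b=\frac12\min\Big\{1,\sqrt{\frac{\log J}{2T_0}}\Big\},\qquad c_0=\|\Psi(1)-\Psi(0)\|=\sqrt{2-2e^{-1/2}} .$$
For $i\in\mathcal J^U$, define process $i$ with all outcomes independent. Before treatment, units $0$ and $i$ are Bernoulli$(1/2+b)$, and the others are Bernoulli$(1/2)$. After treatment, the potential outcomes of units $0$ and $i$ equal $Lc_0b$, and the others equal zero. Assumption 5.3 holds at every order, with all weight on donor $i$.

For $v\in\mathcal V$, the block $A=\emptyset$ gives $\|v\|_D\ge c_0b|v_i|$. Hence $L_t\le L$. By (2), the bias of an SC estimator under process $i$ is $Lc_0b\,(1-\mathbb E_i\tilde w_i)$.

Let $\mathbb E_0$ refer to independent pre-treatment data in which unit $0$ is Bernoulli$(1/2+b)$ and all donors are Bernoulli$(1/2)$. The pre-treatment likelihood ratio $\ell_i$ of process $i$ satisfies $\mathbb E_0\ell_i^2=(1+4b^2)^{T_0}\le\sqrt J$. Since $\tilde w\in\Delta^J$,
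$$\sum_i\mathbb E_i\tilde w_i=\mathbb E_0\sum_i\ell_i\tilde w_i\le\mathbb E_0\max_i\ell_i\le\Big(\sum_i\mathbb E_0\ell_i^2\Big)^{1/2}\le J^{3/4}.$$
Some $i$ therefore has $\mathbb E_i\tilde w_i\le J^{-1/4}\le2^{-1/4}$. The bias under that process is at least $(1-2^{-1/4})Lc_0b$. The claim follows because $(1-2^{-1/4})c_0/(2\sqrt2)>1/25$. ∎

## Appendix D. Proof of Proposition 6.1

(i) Let $\mu$ be uniform on $[0,1]$. For each $B\subseteq\mathcal J^U$ of size $r+1$, choose functions $\psi_{B,0},\dots,\psi_{B,r}$ from $\{\cos(\pi ly):l\ge1\}$, using no function twice. Put
$$k_B(x_0,\dots,x_r)=\det[\psi_{B,i}(x_l)]_{i,l=0}^r .$$
These functions are bounded, alternating, nonzero and mutually orthogonal. Each integrates to zero in every coordinate. For small $\theta>0$, the density $d(y)=1+\theta\sum_Bk_B(y_B)$ satisfies Assumption 5.8.

Under $d$, any $r$ donors are independent and uniform. For $1\le|A|\le r-1$, all alternating moments therefore vanish, and for $A=\emptyset$ they do not depend on the donor. Hence $\mathcal N_{r-1}(D)=\mathcal V$.

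The marginal density of $Y_B$ is $1+\theta k_B$. Given a donor $j$, choose $B\ni j$ and set $A=B\setminus\{j\}$. By orthogonality, $\mathbb E_Dk_B(Y_i,Y_A)$ is nonzero exactly when $i=j$. Thus every $v\in\mathcal N_r(D)$ has $v_j=0$.

(ii) If $J>n$, the $J$ marginal probability vectors in $\mathbb R^n$ are linearly dependent. The coefficients of a dependence sum to zero, so they give a nonzero element of $\mathcal N_0(D)$.

For $r=1$, let $H=[\langle z_i,z_j\rangle]_{i,j\in\mathcal J^U}$. By Lemma 5.5, $\mathcal N_1(D)=\{0\}$ exactly when $\det(H+\mathbf 1\mathbf 1^\top)\ne0$. This determinant is a polynomial in the point probabilities of $D$. It suffices to find one law at which it is nonzero.

Let $\mu$ be uniform on $S$. Since $n\ge3$, there are orthonormal mean-zero functions $\psi_1,\psi_2$ in $L^2(\mu)$. For small $\theta>0$, put
$$k(x,x')=\psi_1(x)\psi_2(x')-\psi_2(x)\psi_1(x'),\qquad d(y)=1+\theta\sum_{i<j}k(y_i,y_j).$$
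Then $\mathbb E_Dk(Y_j,Y_a)=2\theta\operatorname{sign}(a-j)$. Every $v\in\mathcal N_1(D)$ therefore satisfies $\sum_{j<a}v_j=\sum_{j>a}v_j$ for all $a$. Together with $\sum_jv_j=0$, this gives $v_a=-2\sum_{j<a}v_j$. By induction, $v=0$. ∎
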